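# SEQUENTIAL DESIGN DIVIDES THE COST OF CONFIDENCE-BAND AMBIGUITY SETS BY EXACTLY $1+k/\gamma$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributionally robust experimental design needs a small ambiguity set that contains the true conditional density. The existing coverage theorem for confidence-band ambiguity sets treats one design and one round. It assumes i.i.d. designs, a known mode, a known density bound and a large sample, and it does not bound the size of the set. We study the same model: unimodal densities that are $\gamma$-Hölder in a $k$-dimensional design. We construct a band that covers at all designs and all rounds, under every adaptive policy, without those four assumptions. We then determine the smallest radius that any policy and any valid band can attain at a smooth, strictly sloping density, including the constant. A three-batch policy comes arbitrarily close to it without knowing the density. The best non-adaptive design, even one chosen with knowledge of the density, needs asymptotically $1+k/\gamma$ times as many experiments. Where the density is flat, sequential design improves the rate itself, by removing the logarithm.

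## 1 INTRODUCTION

Robust experimental design optimises against the worst distribution in an ambiguity set. Anonymous (2026) builds this set from lower and upper confidence bands for the conditional density of the outcome. The main result of that paper, its Theorem 3.1, states that the band at a given design and round has coverage $1-\alpha$ once the sample is large enough. The construction takes the mode and a bound on the density as inputs. The proof assumes i.i.d. designs with a density bounded above and below (its Assumption 4).

In a sequential experiment, however, the designs depend on earlier outcomes, and the band is consulted at every candidate design. One can try to repair the guarantee so that adaptivity does no harm. We also ask whether adaptivity helps:

*How small can a valid ambiguity set be when the experimenter may choose the designs sequentially?*

Let $p=k/\gamma$ and let $n$ be the budget. We make three contributions.

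- **Coverage under every policy.** Our band is valid in finite samples, simultaneously over outcomes, designs and rounds. It needs no mode, no density bound and no condition on the designs (Theorem 3.1).
- **The exact optimal radius.** At a smooth, strictly sloping density $q$, the optimal radius over all policies and bands is asymptotically
$$\big((1-\alpha)A(q)\log n/n\big)^{1/(3+p)},$$
with $A(q)$ explicit. For non-adaptive designs, $A(q)$ is replaced by $(1+p)A(q)$ (Theorem 3.2). The lower bounds hold even for bands with only pointwise coverage, so our stronger guarantee is free to first order.
- **A gain in rate.** On a flat part of the density, the optimal rate is $n^{-1/(2+p)}$ with adaptivity and $(\log n/n)^{1/(2+p)}$ without it (Theorem 3.3).

**Related work.** Finite-sample bands for unimodal densities are due to Hengartner & Stark (1995), and Chen et al. (2022) use them as ambiguity sets. The closest results on optimal constants are those of Dümbgen (2003) and Datta et al. (2024), in white-noise models with no choice of design. Mineiro & Howard (2023) and Hultberg et al. (2026) allow arbitrary dependence, but their bands concern time-averaged distribution functions. To our knowledge, the optimal constant over sequential designs and its separation from the non-adaptive constant are new. Appendix A.1 credits the techniques we use.

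## 2 SEQUENTIAL EXPERIMENTS AND CONFIDENCE BANDS

After rescaling, outcomes lie in $[0,1]$ and designs in a compact set $\mathcal D\subseteq[0,1]^k$, with $k\ge1$. A *policy* chooses $d_t$ from the earlier observations and external randomness. Given these, $y_t$ has density $q(\cdot\mid d_t)$. A policy is *non-adaptive* if its designs depend on the external randomness alone. A *procedure* is a policy together with bands $(l_t,u_t)$. The ambiguity set at design $d$ and round $t$ consists of the densities between $l_t(\cdot\mid d)$ and $u_t(\cdot\mid d)$.

**Assumption 1 (Model).** *For known $L>0$ and $\gamma\in(0,1]$, $q$ belongs to the following class $\mathcal F(L)$. Each $q(\cdot\mid d)$ is a real-valued density that is nondecreasing on $[0,\mu(d)]$ and nonincreasing on $[\mu(d),1]$, for an unknown $\mu(d)$. Moreover,*
$$|q(y\mid d)-q(y\mid d')|\le L\|d-d'\|^\gamma\qquad\text{for all }y,d,d'.$$

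Every such $q$ is bounded, but no bound is known to the experimenter.

Unimodality gives no upper control at the mode and no lower control at the ends of the support. We therefore measure size on a given target region $K$. For results on size, $\mathcal D=[0,1]^k$, and $K$ is a finite union of strips
$$\{(y,d):d\in\mathcal D,\ y_-(d)\le y\le y_+(d)\},$$
where $0<y_-<y_+<1$ are continuous functions.

**Definition 2.1: Honesty and Radius**

Fix $\alpha\in(0,1)$. A procedure is *pointwise honest* if, for every $g\in\mathcal F(L)$ and every $(y,d)$,
$$\mathbb P_g\{l_n(y\mid d)\le g(y\mid d)\le u_n(y\mid d)\}\ge1-\alpha.$$
Its *radius* at $q$, assumed measurable, is
$$R_n=\sup_K\max\{u_n-q,\ q-l_n\}.$$

Thus every member of the ambiguity set is within $R_n$ of the truth on $K$. Throughout,
$$p=k/\gamma,\qquad \rho=(\log n/n)^{1/(3+p)}.$$

## 3 PROPOSED FRAMEWORK

We first construct a base band that is always valid. We then propose a narrower band from a pilot sample, and adopt it only if every part of it is verified.

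### 3.1 Ambiguity Set Construction

Fix parameters $\lambda>0$ and $\kappa\in[0,\alpha)$, and put $\alpha_0=(\alpha-\kappa)/2$.

**Base band.** Let $C$ be a cube in a dyadic partition of $[0,1]^k$, let $I\subseteq[0,1]$ be a closed dyadic interval, and let $\theta\in\{1/2,1/4,\dots\}$. Let $N=N_t(C)$ count the rounds up to $t$ with design in $C$. Let $X=X_t(C,I)$ count those among them with outcome in $I$. Call $(C,I,\theta)$ *admissible* if $N>0$ and $\operatorname{side}(C)^\gamma$, $|I|$ and $\theta$ are all at least $1/t$. Set
$$\zeta=\log\frac{8}{\alpha_0\operatorname{side}(C)^{k+1}|I|^2\theta}.$$
Optimising over admissible triples with $d\in C$, define
$$
\begin{aligned}
\underline m_t(I,d)&=\max_{C,\theta}\Big\{\frac{X\log(1+\theta)-\zeta}{\theta N|I|}-L\operatorname{diam}(C)^\gamma\Big\},\\
\overline m_t(I,d)&=\min_{C,\theta}\Big\{\frac{-X\log(1-\theta)+\zeta}{\theta N|I|}+L\operatorname{diam}(C)^\gamma\Big\}.
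\end{aligned}\tag{1}
$$
Empty maxima are $-\infty$ and empty minima are $+\infty$. These quantities bound the average $\bar q(I\mid d)=|I|^{-1}\int_Iq(y\mid d)\,dy$.

Write $I\le I'$ if no point of $I$ exceeds a point of $I'$. Let $\mu_t^-(d)$ be the largest left endpoint of an $I$ such that $\underline m_t(I',d)>\overline m_t(I,d)$ for some $I'\ge I$, or $0$ if there is none. Let $\mu_t^+(d)$ be the smallest right endpoint of an $I$ for which this holds with some $I'\le I$, or $1$ if there is none. The base band is
$$
\begin{aligned}
l_t^0(y\mid d)&=\Big(\min\Big\{\max_{I\le y}\underline m_t(I,d),\ \max_{I\ge y}\underline m_t(I,d)\Big\}\Big)_+,\\
u_t^0(y\mid d)&=\min\big\{\overline m_t(I,d): I\subseteq[y,\mu_t^-(d)]\text{ or }I\subseteq[\mu_t^+(d),y]\big\}.
\end{aligned}\tag{2}
$$
If $\mathcal D$ is not the cube or $n<8$, we report this band. Otherwise we refine it.

**Candidate band.** We use three dyadic partitions, each as coarse as its constraint allows:

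- *blocks* of $\mathcal D$, with side at most $1/\log n$;
- *cells* of $\mathcal D$, with $\operatorname{diam}^\gamma\le\rho/\log n$;
- *bins* of $[0,1]$, with length at most $\rho/\log n$.

A *tile* is a product $T=I\times C$ of a bin and a cell that meets $K$.

Let $n_0=\lfloor n/\log n\rfloor$. Take the coarsest dyadic partition of $[0,1]^{k+1}$ with side at most $n^{-1/(k+3)}\log n$. Let $(e_j)$ be an orthonormal basis of the functions that are affine on each of its cubes. The pilot estimate is
$$\hat q=\sum_j\Big(n_0^{-1}\sum_{t\le n_0}e_j(y_t,d_t)\Big)e_j .$$

Let $\nabla^*$ denote the gradient in $d$ if $\gamma=1$, and zero if $\gamma<1$. Put
$$\Psi_w(z)=L\|z\|^\gamma+w\cdot z,\qquad V(w)=\operatorname{vol}\{z\in\mathbb R^k:\Psi_w(z)\le1\}.$$
If $\Omega_k$ is the volume of the unit ball, then $V(0)=\Omega_kL^{-p}$. For $\gamma=1$ and $\|w\|<L$, the set is an ellipsoid and $V(w)=\Omega_kL(L^2-\|w\|^2)^{-(k+1)/2}$.

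For a tile $T$ with centre $(x,c)$, let $v,s,w$ be the values of $\hat q,\partial_y\hat q,\nabla^*\hat q$ at $(x,c)$. If any tile has $v\le0$, $s=0$ or $\|w\|\ge L$, we abandon the refinement. Otherwise set
$$\hat G_T=(p+1)(p+2)\frac{v|s|}{V(w)}.$$
Let $\hat G_B$ be the maximum of $\hat G_T$ over the tiles whose cell lies in block $B$, and put
$$\hat A=\sum_B|B|\hat G_B,\qquad r=\big(\lambda(1-\kappa)\hat A\big)^{1/(3+p)}\rho,\qquad r'=r+\frac{L\rho}{\log n}.\tag{3}$$
The *candidate interval* on $T$ is $[v-r',v+r']$. After round $n_0$, each block is *waived* with probability $\kappa$, using fresh independent coins.

**Verification.** For a tile $T=I\times C$ and a sign $\sigma\in\{-1,1\}$, define
$$
\begin{aligned}
\phi(y,d)&=\big(r-|s||y-x|-\Psi_{\sigma w}(d-c)\big)_+\,\mathbf 1\{\sigma\operatorname{sign}(s)(y-x)\ge|I|/2\},\\
\nu(d)&=v+\sigma\big(r-L\|d-c\|^\gamma\big).
\end{aligned}
$$
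With $\theta=(\log n)^{-1/2}$, let
$$Z_t=-\sigma\theta\phi(y_t,d_t)-\nu(d_t)\int_0^1\big(e^{-\sigma\theta\phi(y,d_t)}-1\big)dy,\qquad S_{T,\sigma}=\sum_{n_0<t\le n-n_0}Z_t.\tag{4}$$
The tile passes the *mode check* if $s>0$ and $\mu_{n_0}^-(c)\ge x+|I|+r/|s|$, or if $s<0$ and $\mu_{n_0}^+(c)\le x-|I|-r/|s|$.

At a round $t\ge n-n_0$, the tile is *settled* if at least one of the following holds:

- **(a)** its block is waived;
- **(b)** it passes the mode check, and $S_{T,\sigma}\ge\log(1/\alpha_0)$ for both signs;
- **(c)** $v-r'\le l_t^0$ and $u_t^0\le v+r'$ throughout $T$.

If every tile is settled, $(l_t,u_t)$ is the base band intersected with the candidate interval on each tile. In all other cases it is the base band.

**Theorem 3.1: Simultaneous Coverage under Every Policy**

For every $q\in\mathcal F(L)$, every budget $n$ and every policy,
$$\mathbb P_q\big\{l_t(y\mid d)\le q(y\mid d)\le u_t(y\mid d)\ \text{ for all }t\ge1,\ y\in[0,1],\ d\in\mathcal D\big\}\ge1-\alpha.\tag{5}$$

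The threshold in (b) does not grow with the number of tiles. A false candidate is adopted only if its first false tile is settled, and that tile is determined before verification starts. Simultaneity over designs, as in (5), is also what the regret argument of Anonymous (2026, Appendix A.4) requires.

### 3.2 The Optimal Radius

**Algorithm 1: Estimate, Screen, Revisit**

1. Draw the first $n_0$ designs independently and uniformly.
2. Draw the next $n-2n_0$ designs independently from the density $f$ that is proportional to $\hat G_B$ on each unwaived block $B$ and zero elsewhere.
3. *Flag* a cell if one of its tiles satisfies neither (a) nor (b). Spend the last $n_0$ rounds cycling through the centres of the flagged cells.

Whenever a step is undefined, sample uniformly.

The next assumption concerns only the density at which size is evaluated. Coverage is still required over all of $\mathcal F(L)$.

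**Assumption 2 (Regularity on the target).** *We have $q\in\mathcal F(L_0)$ for some $L_0<L$. On a neighbourhood of $K$ in $[0,1]^{k+1}$, $q$ is positive, $\partial_yq\ne0$, and the gradient of $q$ is Hölder continuous with some exponent $\beta\in(0,1]$.*

Neither $L_0$ nor $\beta$ needs to be known. Define
$$G=(p+1)(p+2)\frac{q\,|\partial_yq|}{V(\nabla^*q)},\qquad G^*(d)=\max_{y:(y,d)\in K}G(y,d),\qquad A(q)=\int_{\mathcal D}G^*.\tag{6}$$

**Theorem 3.2: Exact Radius with and without Adaptivity**

Let $q$ satisfy Assumption 2. For $a>0$, put $r_n(a)=(aA(q))^{1/(3+p)}\rho$.

1. Let $a>1-\alpha$. Choose $\lambda>1$ and $\kappa\in[0,\alpha)$ with $\lambda(1-\kappa)<a$. Under Algorithm 1, which does not depend on $q$, our band satisfies $\mathbb P_q\{R_n\le r_n(a)\}\to1$.
2. Let $a<1-\alpha$. Every sequence of pointwise honest procedures, even one tailored to $q$, satisfies
$$\limsup_n\mathbb P_q\{R_n\le r_n(a)\}\le\frac{\alpha}{1-a}<1.$$
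3. For non-adaptive policies, the threshold is $(1+p)(1-\alpha)$. For $a$ above it, our band with suitable $\lambda,\kappa$ and a non-adaptive policy depending on $q$ satisfies $\mathbb P_q\{R_n\le r_n(a)\}\to1$. For $a$ below it, every sequence of pointwise honest non-adaptive procedures satisfies
$$\limsup_n\mathbb P_q\{R_n\le r_n(a)\}\le\frac{\alpha}{1-a/(1+p)}<1.$$

The budgets needed for a given small radius therefore have asymptotic ratio $1+k/\gamma$. For Lipschitz dependence on an eight-dimensional design, the ratio is nine.

To see where the factor comes from, note that a deviation of height $\rho$ can hide at about $\rho^{-1}$ outcome locations and $\rho^{-p}$ design locations. A non-adaptive design must avoid false alarms at all of them, which costs $(1+p)\log(1/\rho)$. A sequential design can revisit a few cells, so it need only make false alarms rare within each cell. This costs $\log(1/\rho)$, and part 2 shows that this remaining cost cannot be avoided.

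Waivers serve only to attain the factor $1-\alpha$. With $\kappa=0$, the band is a deterministic function of the data and attains every $a>1$.

### 3.3 Flat Densities

On a flat part of the density, monotonicity forces a deviation to spread over a long outcome interval. The remaining logarithm then disappears.

**Assumption 3 (A step on the target).** *We have $K=[y_-,y_+]\times\mathcal D$ with constant $y_\pm$, and $q\in\mathcal F(L_0)$ with $L_0<L$. For a known $\omega>0$, the intervals $J=[y_--\omega,y_++2\omega]$ and $J^+=(y_++2\omega,y_++3\omega]$ lie in $[0,1]$. On $J$, $q(y\mid d)=\vartheta(d)$ for an unknown positive function $\vartheta$ with Hölder continuous gradient. Finally, $\inf_{J^+\times\mathcal D}(q-\vartheta)>0$.*

**Theorem 3.3: Adaptivity Removes the Logarithm**

Put $r_n^{\rm seq}=n^{-1/(2+p)}$ and $r_n^{\rm non}=(\log n/n)^{1/(2+p)}$. There are a sequential procedure and a non-adaptive procedure, both satisfying (5) on $\mathcal F(L)$, whose radii are $O_{\mathbb P}(r_n^{\rm seq})$ and $O_{\mathbb P}(r_n^{\rm non})$ at every $q$ satisfying Assumption 3.

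Both rates are optimal at each such $q$. For pointwise honest procedures and $r_n>0$, we have $\limsup_n\mathbb P_q\{R_n\le r_n\}\le\alpha$ if $r_n=o(r_n^{\rm seq})$. The same holds if the policies are non-adaptive and $r_n=o(r_n^{\rm non})$.

## 4 CONCLUSION

Confidence-band ambiguity sets can be valid throughout an adaptive experiment, and adaptivity can make them smaller than any non-adaptive design allows. We found the exact gain at smooth sloping densities and a gain in rate at flat ones.

Coverage holds at every sample size, whereas the results on size are asymptotic at a fixed density. We make no claim about the gain at small budgets and report no experiments. Our constants concern the radius on $K$, and we do not determine them for integrated width. Algorithm 1 aims only at a small ambiguity set, so combining it with an information-gain objective remains open.

## A APPENDIX

### A.1 Related works

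**Bands and constants.** Turning interval masses into density bounds follows Hengartner & Stark (1995). The dyadic union of martingale bounds is in the style of Mineiro & Howard (2023). The loss and the one-sided triangular kernel come from Dümbgen (2003). Setting $k=0$ formally in (6) gives $G=2q|q'|$, in agreement with his constant $2^{1/3}$. The cone in the design variable is the optimal-recovery kernel of sup-norm estimation (Donoho, 1994; Korostelev & Nussbaum, 1999). Lemma 5 adapts the classical argument of averaging likelihood ratios over many bumps to sequential designs.

**Verification and adaptive sampling.** Requiring all tests to pass, with no multiplicity correction, is the intersection–union principle (Berger, 1982). Karnin (2016) separates exploration from verification in bandit problems. Adaptive sampling is known to remove a logarithm of the dimension in sparse detection (Haupt et al., 2011; Castro, 2014), and this motivates our third batch. Waivers are analogous to randomised early termination in Polyanskiy et al. (2011). Simchowitz et al. (2018) and Zhao (2026) give instance-dependent bounds, without matching constants, for convex regression and certified optimisation.

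### A.2 Proof for the coverage theorem

Lemma 1 validates the base band. The theorem then needs only one test, at the first false tile. We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $e^\zeta$ with probability at most $e^{-\zeta}$.

**Lemma 1 (Validity of the base band).** *Under any policy, with probability at least $1-\alpha_0$, for all rounds and all arguments,*
$$\underline m_t\le\bar q\le\overline m_t,\qquad \mu_t^-\le\mu\le\mu_t^+,\qquad l_t^0\le q\le u_t^0.$$

*Proof.* Fix $(C,I,\theta)$ and put $\Lambda_t=|I|\sum_{i\le t}\mathbf 1\{d_i\in C\}\bar q(I\mid d_i)$. Since $1+x\le e^x$, both processes $(1\pm\theta)^{X_t}e^{\mp\theta\Lambda_t}$ are supermartingales. Also,
$$\sum_{C,I,\theta}2e^{-\zeta}=\frac{\alpha_0}{4}\sum_{i\ge0}2^{-i}\sum_{j\ge0}2^{-j}\sum_{m\ge1}2^{-m}=\alpha_0.$$
So with probability at least $1-\alpha_0$, for all triples and rounds,
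$$X_t\log(1+\theta)-\zeta\le\theta\Lambda_t\le-X_t\log(1-\theta)+\zeta.\tag{7}$$
For $d\in C$, the ratio $\Lambda_t/(N|I|)$ is within $L\operatorname{diam}(C)^\gamma$ of $\bar q(I\mid d)$. This proves the first claim.

If $I\le I'$ and $\bar q(I\mid d)<\bar q(I'\mid d)$, there are $x\in I$ and $x'\in I'$ with $q(x\mid d)<q(x'\mid d)$. Hence $\mu(d)>x\ge\min I$. This and its mirror image prove the second claim.

If $y\le\mu(d)$, every average over an interval to the left of $y$ is at most $q(y\mid d)$. Otherwise the same is true to the right. So $l_t^0\le q$. On each interval used in $u_t^0$, the density is at least $q(y\mid d)$, so $q\le u_t^0$. □

The increment in (4) has the following property. Suppose that
$$\sigma\big(q(y\mid d_t)-\nu(d_t)\big)\ge0\quad\text{wherever }\phi(y,d_t)>0.\tag{8}$$
Then $(e^{-\sigma\theta\phi}-1)(q-\nu)\le0$ at $d_t$, and therefore
$$\mathbb E[e^{Z_t}\mid\text{past},d_t]\le\exp\int_0^1(e^{-\sigma\theta\phi}-1)(q-\nu)\,dy\le1.\tag{9}$$

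**Proof of Theorem 3.1.** By Lemma 1, we need only treat the case where a candidate is formed. Condition on the first $n_0$ rounds. Call $(T,\sigma)$ *false* if $\sigma(q-v)>r'$ somewhere on $T$. If no pair is false, the band covers on the event of Lemma 1.

Otherwise take the first false pair in a fixed order. On the event of Lemma 1, the band can fail only if this tile is settled, and (c) is impossible. Condition (a) has probability $\kappa$.

For (b), we may assume that the mode check passes and that $\mu_{n_0}^-(c)\le\mu(c)\le\mu_{n_0}^+(c)$. Both facts are determined by the first $n_0$ rounds. By falsity and the Hölder condition, some $y_0\in I$ has $\sigma(q(y_0\mid c)-v)>r$.

Suppose $\phi(y,d)>0$. Then $|y-x|\le r/|s|$ and $\sigma\operatorname{sign}(s)(y-y_0)\ge0$. By the mode check, $\operatorname{sign}(s)\,q(\cdot\mid c)$ is nondecreasing on an interval containing $y$ and $y_0$. Hence $\sigma(q(y\mid c)-v)>r$, and so
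$$\sigma\big(q(y\mid d)-v\big)>r-L\|d-c\|^\gamma.$$
Thus (8) holds at every design. By (9) and Markov's inequality, $S_{T,\sigma}\ge\log(1/\alpha_0)$ has conditional probability at most $\alpha_0$.

Conditions (a) and (b) do not depend on $t$. The total failure probability is therefore at most $\alpha_0+\kappa+\alpha_0=\alpha$. □

### A.3 Proof for the upper bounds in Theorem 3.2

Lemmas 2 and 3 bound the errors of the base band and the pilot. We then show that few cells are flagged, so the last batch can settle them through (c).

Constants may depend on $q$, $K$ and the fixed parameters, but not on $n$. Under Assumption 2, fix $\eta_0>0$ such that the closed $2\eta_0$-neighbourhood of $K$ in $\mathbb R\times\mathcal D$ lies in $(0,1)\times\mathcal D$ and in the region of regularity. On this set, $q$ and $|\partial_yq|$ are bounded above and away from zero, and $\|\nabla^*q\|\le L_0$.

By homogeneity, $\operatorname{vol}\{\Psi_w\le t\}=V(w)t^p$. It follows that
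$$\int_{\mathbb R^k}(r-\Psi_w)_+^3=V(w)\int_0^r3(r-t)^2t^p\,dt=\frac{6V(w)r^{3+p}}{(p+1)(p+2)(p+3)}.\tag{10}$$

**Lemma 2 (Accuracy of the base band).** *Under any policy, the following holds with probability at least $1-1/n$. For all $t\le n$, admissible $(C,I,\theta)$ and $d\in C$,*
$$\max\{\overline m_t-\bar q,\ \bar q-\underline m_t\}=O\Big(\theta+\frac{\log n}{\theta N|I|}+\operatorname{diam}(C)^\gamma\Big).\tag{11}$$
*Suppose further that Assumption 2 holds, that $\operatorname{side}(C)^\gamma\ge1/t$, and that*
$$\varepsilon=\big(\log n/N_t(C)\big)^{1/3}+\operatorname{diam}(C)^\gamma$$
*is below a sufficiently small constant. On the same event, at every $(y,d)$ within $\eta_0$ of $K$ with $d\in C$, we have $\max\{u_t^0-q,\,q-l_t^0\}\le O(\varepsilon)$. Moreover, $\mu_t^-(d)\ge y+\eta_0/4$ if $\partial_yq>0$ there, and $\mu_t^+(d)\le y-\eta_0/4$ if $\partial_yq<0$.*

*Proof.* Replace $\alpha_0$ by $\alpha_0/n$. This widens the bounds in (1), and replaces $\zeta$ by $\zeta'=\zeta+\log n=O(\log n)$. Work on the event (7) for $\zeta'$. For $\theta\le1/2$,
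$$-\log(1-\theta^2)\le4\theta^2/3\le2\theta\log(1+\theta).$$
So the two ends of (7) differ by at most
$$2\theta(\theta\Lambda_t+\zeta')+2\zeta'\le2\theta^2N|I|\,\|q\|_\infty+3\zeta'.$$
Dividing by $\theta N|I|$ and adding the Hölder terms gives (11).

For the second part, take dyadic $\theta=|I|\in[\varepsilon,2\varepsilon)$. These choices are admissible, and (11) is $O(\varepsilon)$. Suppose $\partial_yq>0$; the other case is symmetric. An average over an interval in $[y+3\eta_0/4,y+\eta_0]$ exceeds an average over one in $[y+\eta_0/4,y+\eta_0/2]$ by a fixed constant. This gives the mode bound. Now use intervals in $[y-4\varepsilon,y]$ and $[y,y+4\varepsilon]$ in (2). Their averages are $q(y\mid d)+O(\varepsilon)$. □

**Lemma 3 (Accuracy of the pilot).** *Consider $m$ i.i.d. trials, each producing at most one point of $[0,1]^D$, with bounded sub-density $F$. Let $\hat F$ be the piecewise-affine projection estimate on cubes of side $b$, where $mb^D\ge\log m$. With probability tending to one, uniformly over the cubes on which $\nabla F$ is $\beta$-Hölder with a fixed constant,*
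$$|\hat F-F|+b\|\nabla\hat F-\nabla F\|=O\Big(b^{1+\beta}+\sqrt{\log m/(mb^D)}\Big).$$

*Proof.* Use $D+1$ orthonormal affine functions on each cube. They are $O(b^{-D/2})$, their gradients are $O(b^{-D/2-1})$, and their second moments under $F$ are at most $\|F\|_\infty$. By Bernstein's inequality and a union bound, all $O(m)$ empirical coefficients have error $O(\sqrt{\log m/m})$. This gives the second term. On each cube, $F$ differs from its affine Taylor polynomial by $O(b^{1+\beta})$, and their gradients differ by $O(b^\beta)$. The projection reproduces affine functions, which gives the first term. □

**Proof of Theorem 3.2, part 1.**

*Step 1: the pilot.* With uniform designs, $(y_t,d_t)$ has joint density $q$. Apply Lemma 3 with $m=n_0$, $D=k+1$ and $b\asymp n^{-1/(k+3)}\log n$. Its bound is $O(n^{-1/(k+3)})$, which is both $o(b)$ and $o(\rho)$ because $p\ge k$. So, uniformly over tiles, $v$ has error $o(\rho)$, and $s,w$ have error $o(1)$.

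The function $G^*$ is continuous and positive. Hence $\hat G_B=G^*(d)+o(1)$ uniformly over blocks $B$ and $d\in B$, and $\hat A\to A=A(q)$. By Chebyshev's inequality, the sum of $|B|\hat G_B$ over unwaived blocks tends in probability to $(1-\kappa)A$. Thus, for every tile whose block is unwaived, the value $f_B$ of $f$ on that block satisfies
$$nf_Br^{3+p}/\hat G_T\ge(\lambda-o(1))\log n.\tag{12}$$

With probability tending to one, every block receives at least $\sqrt n$ pilot designs. Lemma 2, applied to blocks, then shows that every mode check passes. From now on, condition on a pilot and coins for which all these statements hold with deterministic $o(1)$ terms.

*Step 2: one test.* Call a cell an *edge cell* if its centre is within $\rho^{1/\gamma}\log n$ of a block boundary. Edge cells form a fraction $O(\rho^{1/\gamma}\log^2n)$ of all cells.

Consider a tile of a non-edge cell in an unwaived block. On the support of $\phi$, we have $|y-x|=O(\rho)$ and $\|d-c\|=O(\rho^{1/\gamma})$, so $f=f_B$ there. On this support, Taylor's theorem gives
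$$q(y\mid d)=v+s(y-x)+w\cdot(d-c)+o(\rho).$$
For $\gamma<1$ this uses $\rho^{1/\gamma}=o(\rho)$. Consequently $\sigma(\nu-q)=\phi+o(\rho)$ there.

Let $\Phi=\iint\phi^2$. Integrating in $y$, and using (10), $|I|=o(\rho)$ and $V(-w)=V(w)$, we obtain
$$\Phi=(1+o(1))\frac{2v\,r^{3+p}}{(3+p)\hat G_T}\asymp\rho^{3+p},\qquad \iint\phi=O(\rho^{2+p}).\tag{13}$$
Expanding the exponential in (4) gives
$$\mathbb EZ_t=\theta f_B\iint\big[\sigma(\nu-q)\phi+O(\theta\phi^2)\big]=(1+o(1))\theta f_B\Phi.$$
The second term of $Z_t$ is $O(\theta\rho^2)$, and vanishes outside a set of designs of volume $O(\rho^p)$. Its second moment is thus $o(\theta^2\Phi)$. Therefore
$$\mathbb EZ_t^2=(1+o(1))\theta^2f_Bv\Phi,\qquad |Z_t|=O(\theta\rho).$$

For a sum $S$ of independent terms, each within $b_0$ of its mean, Bernstein's inequality states that
$$\mathbb P\{S\le\mathbb ES-x\}\le\exp\{-x^2/(2\operatorname{Var}S+2b_0x/3)\}.$$
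Here $\mathbb ES_{T,\sigma}\asymp\sqrt{\log n}\to\infty$ and $n\mathbb EZ_t^2\asymp1$, while $b_0\mathbb ES_{T,\sigma}=O(\rho)$. By (12) and (13),
$$\mathbb P\{S_{T,\sigma}<\log(1/\alpha_0)\}\le\exp\Big\{-(1-o(1))\frac{nf_B\Phi}{2v}\Big\}\le n^{-\lambda/(3+p)+o(1)}.\tag{14}$$

*Step 3: the last batch.* Each cell has at most $n^{1/(3+p)+o(1)}$ tiles. By (14), a non-edge cell is flagged with probability at most $n^{-(\lambda-1)/(3+p)+o(1)}$. Since $\lambda>1$, Markov's inequality gives an $\epsilon_0>0$ such that, with probability tending to one, the flagged fraction of all cells is at most $n^{-\epsilon_0}$.

There are $O((\log n/\rho)^p)$ cells, and $n\rho^p=\rho^{-3}\log n$. So for large $n$ each flagged cell receives at least $\rho^{-3}n^{\epsilon_0/2}$ designs. Lemma 2 applies to it with $\varepsilon=o(\rho)$. On each tile $q=v+o(\rho)$, while $r'\asymp\rho$. Hence (c) holds at round $n$ for every tile of a flagged cell.

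All tiles are now settled, and
$$R_n\le r'+o(\rho)=(1+o(1))\big(\lambda(1-\kappa)A\big)^{1/(3+p)}\rho<r_n(a).\qquad\square$$

**Proof of attainability in part 3.** Choose $\lambda>1+p$ and $\kappa<\alpha$ with $\lambda(1-\kappa)<a$. In the second batch, take $f$ proportional to $\sup_BG^*$ on unwaived blocks. In the third, cycle through the centres of the edge cells. This policy is non-adaptive.

Steps 1 and 2 are unchanged. There are at most $n^{(1+p)/(3+p)+o(1)}$ tiles. By (14) and a union bound, with probability tending to one, all tiles of non-edge cells satisfy (a) or (b). The edge cells form a polynomially small fraction of the cells, so Step 3 settles their tiles. □

### A.4 Proof for the lower bounds in Theorem 3.2

Lemma 4 builds alternatives inside the model. Lemma 5 shows that many alternatives cannot all be excluded unless enough information is collected on each. A budget count finishes the proof.

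Let $\varphi\ge0$ be a bounded function that vanishes wherever $q$ does. Put $\bar\varphi(d)=\int\varphi(y,d)\,dy$ and
$$g=\frac{q+\varphi}{1+\bar\varphi}=q(1+h),\qquad h=\frac{\varphi/q-\bar\varphi}{1+\bar\varphi},\tag{15}$$
with $0/0=0$. Expanding the products shows that, at each design,
$$\int h^2q\,dy\le\int\frac{\varphi^2}{q}\,dy,\qquad \int hh'q\,dy=\frac{-\bar\varphi\bar\varphi'}{(1+\bar\varphi)(1+\bar\varphi')}\le0\quad\text{if }\varphi\varphi'=0.\tag{16}$$

**Lemma 4 (Local alternatives).** *Let Assumption 2 hold, fix $L'\in(L_0,L)$, and let $\delta\to0$. For each $(x,c)\in K$ there is a function $0\le\varphi\le\delta$ with $\varphi(x,c)=\delta$, supported where $|y-x|=O(\delta)$ and $\|d-c\|=O(\delta^{1/\gamma})$. For small $\delta$, the density $g$ in (15) belongs to $\mathcal F(L)$. With $q_0,s,w$ the values of $q,\partial_yq,\nabla^*q$ at $(x,c)$,*
$$\int h^2q\,dy\le\frac{1+o(1)}{3q_0|s|}\big(\delta+o(\delta)-L'\|d-c\|^\gamma-w\cdot(d-c)\big)_+^3.\tag{17}$$
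*All bounds are uniform in $x,c,d$.*

*Proof.* By reflection, suppose $s>0$. Set
$$\varphi(y,d)=\big(q_0+\delta-L'\|d-c\|^\gamma-q(y\mid d)\big)_+\mathbf 1\{x\le y\le x+\eta_0\}.$$
If $s_0>0$ is a lower bound on the slope, then
$$\varphi\le\big(\delta-s_0|y-x|-(L'-L_0)\|d-c\|^\gamma\big)_+.$$
This gives the height and the support, and shows that $\bar\varphi=O(\delta^2)$.

At each affected design, $q$ is strictly increasing on $[x,x+\eta_0]$, so the mode is at least $x+\eta_0$. On that interval, $q+\varphi$ is the maximum of $q$ and a constant, and equals $q$ near the right end. So $q+\varphi$ is unimodal, and so is $g$.

For each $y$, the function $q+\varphi$ is $L'$-Hölder in $d$, being either $q$ or a maximum of two such functions. Since $\varphi$ is supported on an outcome interval of length $O(\delta)$, the function $\bar\varphi$ is $O(\delta)$-Hölder. As $q$ is bounded, $g$ has Hölder constant at most $L'+O(\delta)\le L$.

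On the support of $\varphi$, we have $q=q_0+o(1)$ and, by Taylor's theorem,
$$\varphi\le\delta+o(\delta)-s(y-x)-L'\|d-c\|^\gamma-w\cdot(d-c).$$
Integrating over $y\ge x$ in (16) gives (17). □

**Lemma 5 (Excluding many alternatives).** *Fix $\eta\in(0,1)$. For each $n$, let $g_j=q(1+h_j)$, $j\le M$, be conditional densities. Assume that $M\to\infty$, that $\max_j\|h_j\|_\infty\to0$, and that $\int h_jh_{j'}q\,dy\le0$ at every design when $j\ne j'$. Under any policy, put*
$$\mathcal I_j=\sum_{t\le n}\int h_j(y,d_t)^2q(y\mid d_t)\,dy.$$
*Let $E$ be an event, and let $\iota_j\in\{0,1\}$ depend on the external randomness alone. Suppose that $\mathcal I_j\le2(1-\eta)\log M$ on $E\cap\{\iota_j=1\}$. Then*
$$\frac1M\sum_j\mathbb P_q\{E,\ \iota_j=1\}\le\max_j\mathbb P_{g_j}(E)+o(1).$$
*The error term depends only on $\eta$, $M$ and $\max_j\|h_j\|_\infty$.*

*Proof.* Include all external randomness in the initial $\sigma$-field. Put $H=M^{1-\eta/2}$. Run the likelihood ratio $\prod_t(1+h_j(y_t,d_t))$, and freeze it as soon as it exceeds $H$. Also freeze it just before any round that would take the partial sum of $\mathcal I_j$ above $2(1-\eta)\log M$. This rule is predictable, because $d_t$ is known before $y_t$. Let $W_j$ be the final value.

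Under $q$, the frozen processes are martingales starting at $1$ and bounded by $2H$. The product of any two distinct ones is a supermartingale. Conditionally on the external randomness, the $W_j$ thus have mean $1$, variance at most $2H$ and nonpositive covariances. By Cauchy–Schwarz,
$$\frac1M\sum_j\mathbb P_q\{E,\ \iota_j=1\}\le\frac1M\sum_j\mathbb E_q[W_j\iota_j\mathbf 1_E]+\sqrt{2H/M}.$$
On $E\cap\{\iota_j=1,\ W_j\le H\}$, no freezing occurs, so $W_j$ is the full likelihood ratio. This part of the expectation is at most $\mathbb P_{g_j}(E)$.

For the rest, put $\xi=\eta/2$. As $h\to0$,
$$(1+h)^{1+\xi}\le1+(1+\xi)h+\tfrac12\xi(1+\xi)(1+o(1))h^2.$$
The linear term has conditional mean zero. The cap on the information therefore gives $\mathbb E_qW_j^{1+\xi}\le M^{\xi(1+\xi)(1-\eta)+o(1)}$. Hence
$$\mathbb E_q[W_j\mathbf 1\{W_j>H\}]\le H^{-\xi}\,\mathbb E_qW_j^{1+\xi}\le M^{-\eta^3/4+o(1)}\to0.\qquad\square$$

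**Proof of the lower bounds in parts 2 and 3.** Let $\Gamma=1$ for general policies and $\Gamma=1+p$ for non-adaptive ones. Write $r=r_n(a)$ and $E=\{R_n\le r\}$. Fix $\eta\in(0,1/2)$ and put $\delta=(1+\eta)r$.

Each alternative of Lemma 4 has $g(x\mid c)=q(x\mid c)+\delta-O(\delta^2)>q(x\mid c)+r$ for large $n$. On $E$, the band misses this value. Pointwise honesty thus gives $\mathbb P_g(E)\le\alpha$.

*Step 1: localisation.* Choose finitely many boxes $J_i\times Q_i\subseteq K$, not depending on $n$, where the $J_i$ are intervals of positive length and the $Q_i$ are disjoint closed cubes. Let $q_i,s_i,w_i,G_i$ be the values of $q,\partial_yq,\nabla^*q,G$ at their centres. The boxes can be taken arbitrarily small with
$$\sum_i|Q_i|G_i\ge(1-\eta)A.$$
To do so, slightly shrink the cubes of a fine grid. Above each centre, take a maximiser of $G$ and move it slightly into the interior of its strip. Uniform continuity of $G$ and of the strip boundaries gives the claim.

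We have $\Psi_{w_i}(z)\ge(L-L_0)\|z\|^\gamma$. So, for small enough boxes, $L'$ close enough to $L$ and large $n$, the bound (17) for every $(x,c)\in J_i\times Q_i$ is at most $\psi_i(d-c)$, where
$$\psi_i(z)=\frac{1+\eta}{3q_i|s_i|}\big((1+2\eta)r-(1-\eta)\Psi_{w_i}(z)\big)_+^3.$$
By (10),
$$G_i\int\psi_i=\frac{2c_\eta r^{3+p}}{3+p},\qquad c_\eta=(1+\eta)(1+2\eta)^{3+p}(1-\eta)^{-p}.$$
For $c\in Q_i$, put $\mathcal I(c)=\sum_{t\le n}\psi_i(d_t-c)$. The cubes are a positive distance apart, so for large $n$ each design contributes to at most one of them. On every sample path, therefore,
$$\sum_iG_i\int_{Q_i}\mathcal I(c)\,dc\le\frac{2c_\eta aA\log n}{3+p}.\tag{18}$$

*Step 2: the information required.* Let $\tau=2(1-2\eta)\Gamma\log n/(3+p)$. If $M\asymp\rho^{-\Gamma}$, then $\tau\le2(1-\eta)\log M$ for large $n$. We claim that
$$\int_{Q_i}\mathbb P_q\{E,\ \mathcal I(c)\le\tau\}\,dc\le(\alpha+o(1))|Q_i|.\tag{19}$$

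For a general policy, fix $c\in Q_i$. Choose $M\asymp\rho^{-1}$ points $x\in J_i$ whose perturbations have disjoint supports. By (16), Lemma 5 applies to the event $E\cap\{\mathcal I(c)\le\tau\}$ with all $\iota_j=1$. It bounds the integrand by $\alpha+o(1)$, uniformly in $c$.

For a non-adaptive policy, also let $c$ range over $(z+\Delta\mathbb Z^k)\cap Q_i$, where $\Delta$ is a large multiple of $\rho^{1/\gamma}$. This lattice has $(1+o(1))|Q_i|\Delta^{-k}$ points, so we obtain $M\asymp\rho^{-1-p}$ perturbations with disjoint supports. Now $\iota_{x,c}=\mathbf 1\{\mathcal I(c)\le\tau\}$ depends on the external randomness alone. Lemma 5 bounds the lattice average of the integrand by $\alpha+o(1)$, uniformly in $z$. Integrating over $z\in[0,\Delta)^k$ gives (19).

*Step 3: the budget.* Multiply (18) by $\mathbf 1_E$ and take expectations. By (19),
$$\tau\big(\mathbb P_q(E)-\alpha-o(1)\big)\sum_i|Q_i|G_i\le\mathbb P_q(E)\frac{2c_\eta aA\log n}{3+p}.$$
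Let $\pi=\limsup_n\mathbb P_q(E)$. We may assume $\pi>\alpha$. Letting $n\to\infty$ and then $\eta\to0$ gives $\Gamma(\pi-\alpha)\le a\pi$. That is, $\pi\le\alpha/(1-a/\Gamma)$. □

### A.5 Proof for flat densities

We prove the four bounds of Theorem 3.3 in turn. Put $I_1=[y_+,y_++\omega]$ and $I_{-1}=[y_--\omega,y_-]$, and take $\alpha_0=\alpha/2$.

*Non-adaptive upper bound.* Use uniform designs and the base band. Take a fixed dyadic length $|I|\le\omega/4$, and $\theta\asymp\operatorname{diam}(C)^\gamma\asymp r_n^{\rm non}$. With probability tending to one, every such cube receives at least a constant times $(r_n^{\rm non})^{-2}\log n$ designs. Then (11) is $O(r_n^{\rm non})$.

Comparing an interval in $[y_++\omega,y_++2\omega]$ with one in $J^+$ gives $\mu_n^-(d)\ge y_++\omega$ for all $d$. Using intervals in $I_{-1}$ and $I_1$ in (2) then gives $R_n\le O(r_n^{\rm non})$.

*Sequential upper bound.* Draw the first $m=\lfloor n/2\rfloor$ designs uniformly. Under Assumption 3, those whose outcome falls in $J$ have sub-density $|J|\vartheta$. Let $\hat\vartheta$ be their projection estimate with $b\asymp n^{-1/(k+2)}\log^2n$, divided by $|J|$. By Lemma 3, its uniform error is $o_{\mathbb P}(r_n^{\rm seq})$.

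Let $r=D_0r_n^{\rm seq}$, for a constant $D_0$ chosen below. Partition $\mathcal D$ into $O(r^{-p})$ cubes with $L\operatorname{diam}^\gamma\le r$. For each centre $c$ and sign $\sigma$ in turn, sample at $c$ until the sum of the increments (4) reaches $\log(1/\alpha_0)$, now using
$$\phi=\mathbf 1_{I_\sigma},\qquad \nu=\hat\vartheta(c)+\sigma r,\qquad \theta=\omega r/2.$$
Suppose all tests finish within the budget, and $\mu_m^-(c)\ge y_++\omega$ at every centre. Then, from round $n$ on, intersect the base band with $[\hat\vartheta(c)-2r,\hat\vartheta(c)+2r]$ on the part of $K$ above each cube. Otherwise report the base band.

For coverage, take any $q\in\mathcal F(L)$ and condition on the first $m$ rounds. Consider the first cube and sign for which $\sigma(q-\hat\vartheta(c))>2r$ at some point of $K$ above that cube. The Hölder condition gives $\sigma(q(y_0\mid c)-\hat\vartheta(c))>r$ for some $y_0\in[y_-,y_+]$. If $\mu(c)\ge y_++\omega$, monotonicity extends this inequality to $I_\sigma$, which is (8). By (9) and Ville's inequality, this test ever finishes with probability at most $\alpha_0$. Together with Lemma 1, this proves (5).

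Under Assumption 3, the mode condition holds with probability tending to one, as in the non-adaptive case. Given an accurate pilot, $0\le\omega\nu\le1$, and each increment has mean at least
$$\theta\omega r(1-o(1))-\theta^2\ge\theta^2/2.$$
Each increment takes two values that are $\theta$ apart. By Hoeffding's inequality, a test lasts more than $j$ rounds with probability at most $e^{-j\theta^2/8}$, once $j\ge4\theta^{-2}\log(1/\alpha_0)$.

If the tests are run to completion, their durations are conditionally independent, with means $O(r^{-2})$ and variances $O(r^{-4})$. The total has mean $O(D_0^{-2-p}n)$, where the constant does not depend on $q$ or $D_0$. Choose $D_0$ so that this mean is at most $n/4$. The variance of the total is $O(r^{-4-p})=o(n^2)$. So all tests finish with probability tending to one, and then $R_n\le4r$.

*Lower bounds.* Let $L_1=(L-L_0)/(\|q\|_\infty+2)$, and let $\delta$ be a large constant multiple of $r_n$. Choose $M\asymp\delta^{-p}$ centres $c_j$ such that the functions
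$$\varphi_j(y,d)=\big(\delta-L_1\|d-c_j\|^\gamma\big)_+\mathbf 1\{y\in J\}$$
have disjoint supports in $d$. Define $g_j$ by (15).

Because of the step at the right end of $J$, each $g_j$ is unimodal for small $\delta$. Its Hölder constant is at most $L_0+L_1+(\|q\|_\infty+1)L_1=L$. For $y\in J$,
$$g_j(y\mid c_j)-q(y\mid c_j)=\delta\,\frac{1-|J|\vartheta(c_j)}{1+|J|\delta}>r_n,$$
since $1-|J|\vartheta\ge\int_{J^+}q\,dy$ is bounded away from zero. Thus $E=\{R_n\le r_n\}$ has $\mathbb P_{g_j}(E)\le\alpha$. By (16), on every sample path,
$$\frac1M\sum_j\mathcal I_j=O(n\delta^{2+p}).\tag{20}$$

If $r_n=o(r_n^{\rm seq})$, then (20) gives $\min_j\mathbb E_q\mathcal I_j\to0$. Since $-\log(1+h)\le-h+h^2$ for $|h|\le1/2$, we have $\mathrm{KL}(\mathbb P_q\|\mathbb P_{g_j})\le\mathbb E_q\mathcal I_j$. Pinsker's inequality then gives $\mathbb P_q(E)\le\alpha+o(1)$.

If the policy is non-adaptive and $r_n=o(r_n^{\rm non})$, the right side of (20) is $o(\log M)$. So $\iota_j=\mathbf 1\{\mathcal I_j\le\log M\}$ equals $1$ for a fraction $1-o(1)$ of the indices. Lemma 5 with $\eta=1/2$ gives $\mathbb P_q(E)\le\alpha+o(1)$. □
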